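# Exact Posterior Sampling with Binary Response Data via Bounds on Permutation Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation counting is an importance sampling method for Bayesian nonparametric models with binary response data, in which the weights are normalised permanents. We ask how large these weights can be. The answer determines the cost of making the method exact. For $n$ observations at fixed thresholds, no weight exceeds the maximised nonparametric likelihood by more than a factor $\sqrt{\pi(n+1)/2}$, and we find the exact worst case for even $n$. If $2n$ latent values are simulated instead of $n$, the factor falls to $3/2$. Any such model that can be simulated therefore admits exact posterior sampling, at two thirds of the acceptance rate of the standard rejection sampler that evaluates the likelihood. Averaged over data from the prior predictive distribution, each draw needs fewer than two permanents. This rests on a new upper bound for permanents of rectangular $(0,1)$-matrices, which for a fixed aspect ratio removes a logarithm from the error terms of earlier bounds. The bound also yields an exact sampler for polychotomous and interval censored responses that evaluates no permanents.

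**MSC2020 subject classifications:** Primary 62N01, 65C05; secondary 15A15.

**Keywords:** Bayesian nonparametrics, current status data, permanents, Brègman's inequality, rejection sampling, Bernoulli factory.

## 1 Introduction

In bioassay, sensitivity testing and current status studies, each observation records on which side of a known threshold a latent variable fell. A Bayesian nonparametric analysis puts a prior on the distribution $P$ of the latent variables. For many priors it is easier to simulate from $P$ than to evaluate the likelihood $L(P)$.

Christensen (2024) showed that simulation is enough. Given $n$ observations, one simulates $n$ latent values and counts the rearrangements that agree with the data. This *permutation number* is a permanent that can be computed in polynomial time, and dividing it by $n!$ gives an unbiased importance weight $W$. Christensen and Moen (2023) provide software. For general latent variable models, Lee et al. (2019) studied the corresponding weight based on $m\ge n$ simulated values and bounded its variance on average over the data.

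Importance sampling gives answers that are correct in the limit. If the likelihood can be evaluated, one can also obtain independent draws from the exact posterior, by proposing $P$ from the prior and accepting it with probability $L(P)/\hat L$, where $\hat L$ is the maximised likelihood (Smith and Gelfand, 1992). We call this the *ideal sampler*. To replace $L(P)$ by $W$, we need an upper bound on $W$. The trivial bound $W\le1$ is of no use, since $\hat L$ is typically exponentially small.

This paper asks how large a permutation number can be. Let $R_{m,n}$ be the largest possible value of $W/\hat L$. We show that $R_{m,n}$ is exactly the worst-case loss in acceptance rate from seeing $m$ simulated values in place of the likelihood, for the best acceptance rule valid under all priors. We then prove that

$$R_{n,n}\le\sqrt{\pi(n+1)/2},\qquad R_{2n,n}\le 3/2 .$$

The first bound is asymptotically attained for even $n$, and the constant in the second cannot be lowered below $\sqrt2$. Moreover, when $m=2n$, an inexpensive test discards so many proposals that fewer than two permanents are computed per draw, on average over the prior predictive distribution.

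The test comes from an inequality of independent interest. In its simplest form, it says that an $n\times m$ $(0,1)$-matrix $A$ with $m\ge2n$ and row sums $c_1,\dots,c_n$ satisfies

$$\frac{\operatorname{perm}(A)}{m(m-1)\cdots(m-n+1)}\le\prod_{i=1}^n\frac{c_i+1}{m}. \tag{1.1}$$

The closest results we know are those of Brègman (1973) and Ilinca and Kahn (2013). In both, the correction to the row sums is logarithmic rather than constant. Our proofs use the random ordering argument of Radhakrishnan (1997), with column weights that vary as the rows are revealed.

Section 2 constructs the sampler from bounds on $W$, and Section 3 proves those bounds. Section 4 gives a bioassay example. Section 5 treats polychotomous and interval censored responses, an extension that Christensen (2024) left open. Section 6 discusses limitations.

## 2 Construction

### 2.1 Model

Let $P\sim\pi(\cdot)$ be a random probability distribution on $[0,\infty)$, and fix thresholds $t_1,\dots,t_n\ge0$, not necessarily distinct. Given $P$, the responses $y_i$ are independent Bernoulli variables with means $P([0,t_i])$. Put $\mathcal B_i=[0,t_i]$ if $y_i=1$ and $\mathcal B_i=(t_i,\infty)$ if $y_i=0$. The likelihood, its maximum over all distributions, and the marginal likelihood are

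$$L(P)=\prod_{i=1}^nP(\mathcal B_i),\qquad \hat L=\max_PL(P),\qquad \pi(y)=\mathbb E[L(P)].$$

The number $\hat L$ is positive, does not depend on the prior, and is found by pooling adjacent violators (Ayer et al., 1955).

Let $m\ge n$ and $x=(x_1,\dots,x_m)\in[0,\infty)^m$. The *matching matrix* of $x$ is the $n\times m$ matrix $A$ with $a_{ij}=1$ if $x_j\in\mathcal B_i$, and $a_{ij}=0$ otherwise. A *matching* of a $(0,1)$-matrix is an injection $\sigma$ from rows to columns with $a_{i\sigma(i)}=1$ for all $i$, and $\operatorname{perm}(A)$ is the number of matchings. With $(m)_n=m!/(m-n)!$, the permutation number and the weight are

$$w(x;y)=\operatorname{perm}(A),\qquad W(x;y)=\frac{w(x;y)}{(m)_n}.$$

Christensen's weight is the case $m=n$. If the $x_j$ are drawn independently from $P$, then each injection is a matching with probability $L(P)$, so

$$\mathbb E[W(x;y)\mid P]=L(P). \tag{2.1}$$

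Appending $m-n$ rows of ones to $A$ multiplies its permanent by $(m-n)!$. These rows correspond to successes at a very large threshold, so Christensen's algorithm also computes $W$ when $m>n$.

### 2.2 Exact posterior sampling

Suppose that we know a number $K(y)$ and an easily computed function $U(x;y)$ such that

$$W(x;y)\le\min\{K(y),U(x;y)\}\quad\text{for all }x. \tag{2.2}$$

We use them in a rejection sampler with a squeeze step (Devroye, 1986).

**Algorithm 1.**

1. Draw $P\sim\pi(\cdot)$, then $x_1,\dots,x_m\sim P$ and $V\sim\mathrm{Uniform}[0,1]$ independently.
2. If $VK(y)>U(x;y)$, return to step 1.
3. Compute $W(x;y)$. If $VK(y)>W(x;y)$, return to step 1. Otherwise output $P$.

**Proposition 2.1.** *Assume (2.2) and $\pi(y)>0$. Algorithm 1 outputs an exact posterior draw after an expected $K(y)/\pi(y)$ proposals. If (2.2) holds for every $y$, and $y$ is drawn from its marginal distribution, then the expected number of permanents computed is at most $\sup_x\sum_yU(x;y)$.*

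*Proof.* Given $P$ and $x$, a proposal is accepted with probability $W(x;y)/K(y)$. By (2.1), the acceptance probability given $P$ is $L(P)/K(y)$, which proves the first claim. A proposal reaches step 3 with probability at most $\mathbb E[U(x;y)]/K(y)$. By Wald's identity, the expected number of permanents for fixed $y$ is at most $\mathbb E[U(x;y)]/\pi(y)$. Multiply by $\pi(y)$ and sum over $y$. □

### 2.3 Optimality

One might hope to make better use of the simulated values. An *acceptance rule* is a measurable function $\chi:[0,\infty)^m\to[0,1]$, which may depend on the data but not on the prior. Call it *exact* if, for every prior with $\pi(y)>0$, accepting $P$ with probability $\chi(x)$ succeeds with positive probability and yields the posterior.

**Proposition 2.2.** *An exact acceptance rule exists only if $m\ge n$. Its acceptance probability is $\pi(y)/K$, for a constant $K\ge\max_xW(x;y)$ that does not depend on the prior. The rule $W/\max_xW$ attains equality.*

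*Proof.* Fix $P_0$ with $L(P_0)>0$. The prior concentrated at $P_0$ shows that $\mathbb E[\chi\mid P_0]>0$, so we may put $K=L(P_0)/\mathbb E[\chi\mid P_0]$. Exactness for the uniform prior on $\{P_0,P\}$ gives $\mathbb E[\chi\mid P]=L(P)/K$ for every $P$.

Take $P=\lambda\delta_0+(1-\lambda)\delta_z$, where $z>\max_it_i$. As polynomials in $\lambda$, $L(P)$ has degree $n$ and $\mathbb E[\chi\mid P]$ has degree at most $m$. Hence $m\ge n$.

Next, following Halmos (1946), fix $x$ and take $P=\sum_j\lambda_j\delta_{x_j}$. Both $K\,\mathbb E[\chi\mid P]$ and $\mathbb E[W\mid P]$ are homogeneous polynomials of degree $m$ in $\lambda_1,\dots,\lambda_m$. They agree on the simplex, so their coefficients of $\lambda_1\cdots\lambda_m$ agree. Thus $W(x;y)/K$ is the average of $\chi$ over the $m!$ rearrangements of $x$, which is at most one. The last claim follows from (2.1). □

Accordingly, define

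$$R_{m,n}=\sup\frac{W(x;y)}{\hat L},$$

where the supremum is over thresholds, responses and $x$. For the least favourable data, the best exact rule needs $R_{m,n}$ times as many proposals as the ideal sampler.

## 3 Permutation numbers

Both bounds in (2.2) will come from one lemma. Let $A$ be any $n\times m$ $(0,1)$-matrix with $\operatorname{perm}(A)>0$. Let $\sigma$ be a uniformly random matching, and give the rows independent times $u_1,\dots,u_n\sim\mathrm{Uniform}[0,1]$, independent of $\sigma$. The set of columns available to row $i$ is

$$D_i=\{j\mid a_{ij}=1,\ j\ne\sigma(l)\text{ for all }l\text{ with }u_l<u_i\}.$$

**Lemma 3.1.** *For any bounded measurable functions $v_1,\dots,v_m:[0,1]\to[1,\infty)$,*

$$\log\operatorname{perm}(A)\le\sum_{i=1}^n\mathbb E\Big[\log\sum_{j\in D_i}v_j(u_i)-\log v_{\sigma(i)}(u_i)\Big].$$

*Proof.* Fix the times and visit the rows in their order. At row $i$, choose an unused column $j$ with $a_{ij}=1$ with probability proportional to $v_j(u_i)$, and stop if there is none. This produces the matching $\sigma$ with probability

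$$Q(\sigma)=\prod_{i=1}^n\frac{v_{\sigma(i)}(u_i)}{\sum_{j\in D_i}v_j(u_i)}.$$

Since $\sum_\sigma Q(\sigma)\le1$, Jensen's inequality shows that the average of $\log Q(\sigma)$ over all matchings is at most $-\log\operatorname{perm}(A)$. Now average over the times. □

With $v_j=1$, this is the argument of Radhakrishnan (1997). Anari and Rezaei (2019) used a weighted version, with the edge probabilities of $\sigma$ as weights.

### 3.1 Rectangular matrices

For $m>n$, write $\rho=n/m$ and

$$\tau=-\log(1-\rho),\qquad \phi(\rho)=\int_0^\rho\log(1-z)\,\mathrm dz=(1-\rho)\tau-\rho,$$

$$\kappa=\min\Big\{\frac1{2(1-\rho)},\frac\tau\rho\Big\},\qquad \gamma=\prod_{k=m-n+1}^m\Big(1-\frac1{2k}\Big).$$

**Theorem 3.1.** *Let $A$ be an $n\times m$ $(0,1)$-matrix with $m>n$ and row sums $c_1,\dots,c_n$. Then*

$$\operatorname{perm}(A)\le e^{m\phi(\rho)}\prod_{i=1}^n(c_i+\kappa)\le\gamma\,(m)_n\prod_{i=1}^n\frac{c_i+\kappa}m. \tag{3.1}$$

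*In particular, (1.1) holds when $m\ge2n$.*

*Proof.* We may assume that $\operatorname{perm}(A)>0$. Let $p_{ij}=\mathbb P(\sigma(i)=j)$, and let $p_j=\sum_ip_{ij}$ be the probability that column $j$ is used. Then $\sum_jp_{ij}=1$ and $\sum_jp_j=n$. We apply Lemma 3.1 with

$$v_j(s)=f(sp_j),\qquad f(z)=\frac1{1-\min(z,\rho)}.$$

The weight compensates for the chance $sp_j$ that column $j$ has been taken by time $s$, up to the cap $\rho$.

Suppose that $u_i=s$. A column $j$ with $a_{ij}=1$ is missing from $D_i$ with probability $s(p_j-p_{ij})$. Since $a_{ij}p_{ij}=p_{ij}$,

$$\mathbb E\Big[\sum_{j\in D_i}v_j(s)\,\Big|\,u_i=s\Big]=c_i+\sum_j\Big[a_{ij}\{(1-sp_j)v_j(s)-1\}+sp_{ij}v_j(s)\Big].$$

Columns with $p_j=0$ contribute nothing to the last sum, and we omit them. For the other columns $a_{ij}\ge p_{ij}/p_j$, and the expression in braces is non-positive because $(1-z)f(z)\le1$. Replacing $a_{ij}$ by $p_{ij}/p_j$ therefore bounds the $j$th term by $(p_{ij}/p_j)\{v_j(s)-1\}$. Integrating over $s$ gives

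$$\mathbb E\Big[\sum_{j\in D_i}v_j(u_i)\Big]\le c_i+\sum_jp_{ij}\frac{N(p_j)}{p_j^2},\qquad N(p)=\int_0^p\{f(z)-1\}\,\mathrm dz. \tag{3.2}$$

We claim that $N(p)\le\kappa p^2$ on $[0,1]$. First, $f(z)-1\le z/(1-\rho)$ gives $N(p)\le p^2/\{2(1-\rho)\}$. Second, $N$ is convex with $N(0)=0$ and $N(1)=\tau$, so $N(p)\le\tau p\le(\tau/\rho)p^2$ for $p\ge\rho$. On $(0,\rho]$, the function $N(p)/p^2=1/2+p/3+p^2/4+\cdots$ is increasing, so it is at most $\tau/\rho$ there too. This proves the claim. By (3.2) and Jensen's inequality,

$$\mathbb E\Big[\log\sum_{j\in D_i}v_j(u_i)\Big]\le\log(c_i+\kappa).$$

The remaining terms in Lemma 3.1 sum to

$$-\sum_jp_j\int_0^1\log f(sp_j)\,\mathrm ds=\sum_{j=1}^m\psi(p_j),\qquad\psi(p)=-\int_0^p\log f(z)\,\mathrm dz.$$

As $f$ is non-decreasing, $\psi$ is concave. The $p_j$ have average $\rho$, so this sum is at most $m\psi(\rho)=m\phi(\rho)$. This proves the first inequality in (3.1). The second follows from

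$$m\phi(\rho)=\sum_{k=m-n+1}^m\int_{k-1}^k\log\frac zm\,\mathrm dz\le\sum_{k=m-n+1}^m\log\frac{k-1/2}m.$$

Finally, $\gamma\le1$, and $\kappa\le1$ when $m\ge2n$. □

**Remark.** Ilinca and Kahn (2013, Section 2) proved that

$$\operatorname{perm}(A)\le e^{m\phi(\rho)}\,\delta^{m/(\delta-1)}\prod_ic_i,$$

where $\delta\ge2$ is the smallest row sum. On the logarithmic scale, their error term is $m\log\delta/(\delta-1)$. Ours is at most $\kappa\sum_i1/c_i\le\kappa n/\delta$. Alternatively, one can append rows of ones and apply Brègman's inequality, which gives $\operatorname{perm}(A)/(m)_n\le\prod_i\{(c_i!)^{1/c_i}/(m!)^{1/m}\}$. This adds about $\frac12\log(2\pi c_i)$ to the $i$th row sum.

**Remark.** The constant $\kappa$ is within a factor two of the best possible for every rational $\rho$, and is asymptotically best as $\rho\to0$. Indeed, suppose that the first inequality in (3.1) holds for a given $\rho$ with $\kappa'$ in place of $\kappa$, even with an extra constant factor. Take a block diagonal matrix whose blocks are $\rho c\times c$ matrices of ones. Letting the number of blocks grow gives $(c)_{\rho c}\le e^{c\phi(\rho)}(c+\kappa')^{\rho c}$. By Stirling's formula, $(c)_{\rho c}\sim e^{\tau/2}e^{c\phi(\rho)}c^{\rho c}$ as $c\to\infty$. Hence $\kappa'\ge\tau/(2\rho)$.

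### 3.2 Matching matrices

To compare $W$ with $\hat L$, we use the fact that the sets $\mathcal B_i$ are half-lines. For integers $k\ge1$ and $d\ge0$, let

$$h(k,d)=\{(d+1)(d+2)\cdots(d+k)\}^{1/k},\qquad h(0,d)=0.$$

This function is non-decreasing in both arguments. Put

$$H=\max\{h(k,d)+h(n-k,m-n-d)\mid 0\le k\le n,\ 0\le d\le m-n\}.$$

**Lemma 3.2.** *For all $m\ge n$, thresholds, responses and $x$, we have $w(x;y)\le H^n\hat L$.*

*Proof.* Assume that $w(x;y)>0$, and apply Lemma 3.1 with $v_j=1$. Given $\sigma$, let $k_i$ and $d_i$ be the numbers of matched and unmatched columns $j$ with $x_j\in\mathcal B_i$. Row $i$ is one of the $k_i$ rows matched to such columns, and its rank among them in the time order is uniform. Hence $|D_i|$ is uniform on $\{d_i+1,\dots,d_i+k_i\}$, and $\mathbb E[\log|D_i|\mid\sigma]=\log h(k_i,d_i)$. Consequently, some matching $\sigma$ satisfies

$$w(x;y)\le\prod_{i=1}^nh(k_i,d_i).$$

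For this matching, let $k(t)$ and $d(t)$ count the matched and unmatched columns $j$ with $x_j\le t$. Put

$$\alpha(t)=h(k(t),d(t)),\qquad\beta(t)=h(n-k(t),m-n-d(t)).$$

Both functions are right-continuous, $\alpha$ is non-decreasing, $\beta$ is non-increasing and eventually zero, and $0<\alpha+\beta\le H$. Thus $\alpha/(\alpha+\beta)$ is the distribution function of some distribution $\tilde P$ on $[0,\infty)$. For either value of $y_i$,

$$h(k_i,d_i)=\{\alpha(t_i)+\beta(t_i)\}\tilde P(\mathcal B_i)\le H\tilde P(\mathcal B_i).$$

Taking the product gives $w(x;y)\le H^nL(\tilde P)\le H^n\hat L$. □

We can now answer the question posed in the introduction.

**Theorem 3.2.**

*(a) For every $n\ge1$,*

$$R_{n,n}\le\frac{2^n\,\Gamma(n/2+1)^2}{n!}\le\sqrt{\frac{\pi(n+1)}2}.$$

*For even $n$ the first inequality is an equality, so $R_{n,n}=2^n/\binom n{n/2}$.*

*(b) For all $m>n$,*

$$R_{m,n}\le e^{n/(4m)}\sqrt{\frac m{m-n}}.$$

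*Moreover, $R_{2n,n}\le3/2$ for every $n$.*

*(c) If $m\ge n$ are both even, then $R_{m,n}\ge\sqrt{(m+1)/(m-n+1)}$.*

*Proof.* We start with (c). Take any thresholds $t_1\le\dots\le t_n$, and let $y_i=1$ exactly when $i\le n/2$. The sets $\mathcal B_i$ and $\mathcal B_{i+n/2}$ are disjoint, so $\hat L\le2^{-n}$. Place half of the $x_j$ at zero and half above $t_n$. Then

$$\frac{W(x;y)}{\hat L}\ge\frac{2^n\{(m/2)_{n/2}\}^2}{(m)_n}=\prod_{k=m,m-2,\dots,m-n+2}\frac k{k-1}. \tag{3.3}$$

Each factor is at least $\sqrt{(k+1)/(k-1)}$, and (c) follows by telescoping.

For (a), let $G(z)=\Gamma(z+1)^{1/z}$ and $\ell=\log G$. We show that $G$ is concave. Up to an additive constant, the Weierstrass product gives

$$\ell(z)=\sum_{k\ge1}\Big\{\frac1k-\int_k^\infty\frac{\mathrm dr}{r(r+z)}\Big\}.$$

With $\eta(r)=\lfloor r\rfloor/r\in[0,1]$, it follows that $\ell'(z)=\int_1^\infty\eta(r)(r+z)^{-2}\,\mathrm dr$. Therefore

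$$\ell'(z)^2=2\int_1^\infty\frac{\eta(r)}{(r+z)^2}\int_r^\infty\frac{\eta(s)}{(s+z)^2}\,\mathrm ds\,\mathrm dr\le2\int_1^\infty\frac{\eta(r)}{(r+z)^3}\,\mathrm dr=-\ell''(z).$$

So $G''=(\ell''+\ell'^2)G\le0$. Extending $G$ continuously to zero, we have $h(k,0)\le G(k)$ for all $k\ge0$. Hence $H\le2G(n/2)$ when $m=n$, and Lemma 3.2 gives the first inequality in (a). It is attained for even $n$ by (3.3). By the duplication formula, the middle expression in (a) equals $\sqrt\pi\,\Gamma(n/2+1)/\Gamma((n+1)/2)$. The second inequality then follows from log-convexity of $\Gamma$.

For (b), we compare $h$ with

$$g(k,d)=\exp\int_0^1\log(d+\tfrac12+sk)\,\mathrm ds.$$

For an integer $l\ge1$,

$$\log l-\int_{l-1/2}^{l+1/2}\log z\,\mathrm dz=-\int_0^{1/2}\log\Big(1-\frac{z^2}{l^2}\Big)\mathrm dz\le\frac1{24(l^2-1/4)}.$$

Let $k\ge1$ and average this over $l=d+1,\dots,d+k$. The right-hand side telescopes, giving

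$$\log\frac{h(k,d)}{g(k,d)}\le\frac1{24(d+\frac12)(d+k+\frac12)}.$$

Now $h-g\le h\log(h/g)$, and $h(k,d)\le d+(k+1)/2$ by the AM–GM inequality. Thus

$$h(k,d)-g(k,d)\le\frac{d+(k+1)/2}{24(d+\frac12)(d+k+\frac12)}\le\frac{d+1}{24\{(d+1)^2-\frac14\}}\le\frac1{18(d+1)}, \tag{3.4}$$

where the middle step uses that the first fraction decreases in $k$. The final bound is trivial for $k=0$.

Geometric means are superadditive, so

$$g(k,d)+g(n-k,m-n-d)\le J:=\exp\int_0^1\log(m-n+1+sn)\,\mathrm ds.$$

At least one of $d$ and $m-n-d$ is positive. Hence (3.4) gives $H\le J+\frac1{18}+\frac1{36}=J+\frac1{12}$. Furthermore,

$$\frac{J^n}{(m)_n}=\prod_{k=m-n+1}^m\frac1k\exp\int_k^{k+1}\log z\,\mathrm dz\le\prod_{k=m-n+1}^m\Big(1+\frac1{2k}\Big)\le\sqrt{\frac m{m-n}},$$

since $\{1+1/(2k)\}^2\le k/(k-1)$. By Lemma 3.2,

$$R_{m,n}\le e^{n/(12J)}\sqrt{\frac m{m-n}}.$$

Finally, $J\ge me^{\phi(\rho)/\rho}\ge m/e$, which gives the general bound. When $m=2n$, we have $J\ge2m/e$, so $R_{2n,n}\le\sqrt2\,e^{e/48}<1.497$. □

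For the data in (3.3) with $m=2n$, Brègman's bound on $W$ exceeds $\hat L$ by a factor of order $n^{1/4}$. It therefore cannot give the constant in part (b).

**Corollary 3.1.** *Run Algorithm 1 with $m=2n$ and*

$$K(y)=\tfrac32\hat L,\qquad U(x;y)=\gamma\prod_{i=1}^n\frac{c_i+1}{2n},\qquad c_i=\#\{j\mid x_j\in\mathcal B_i\}.$$

*For every prior, all thresholds and every $y$ with $\pi(y)>0$, the output is an exact posterior draw, and the acceptance rate is two thirds of that of the ideal sampler. If $y$ is drawn from its marginal distribution, the expected number of permanents computed per draw is less than two.*

*Proof.* Theorems 3.1 and 3.2 verify (2.2), so Proposition 2.1 applies. The values of $c_i$ for $y_i=0$ and $y_i=1$ add up to $2n$. Hence

$$\sum_yU(x;y)=\gamma(1+1/n)^n.$$

This equals $3/2$ for $n=1$ and $105/64$ for $n=2$. In general, $\{1-1/(2k)\}^2\le(2k-1)/(2k+1)$ gives $\gamma^2\le(2n+1)/(4n+1)$. For $n\ge3$, the sum is therefore at most $e\sqrt{7/13}<2$. □

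**Remark.** Theorem 3.2 also applies to the original importance sampler. For $m=n$, it gives $\mathbb E[W^2]\le\sqrt{\pi(n+1)/2}\,\hat L\,\pi(y)$. The naive indicator estimator has second moment $\pi(y)$. This quantifies the variance reduction in Christensen (2024, Proposition 2.3): the second moment is exponentially smaller whenever $\hat L$ is exponentially small.

## 4 A bioassay example

Christensen (2024, Table 1) fits a Dirichlet process model to ten trials at each of ten thresholds, with success counts $0,0,2,1,4,6,9,10,10,10$. At these thresholds, the nonparametric maximum likelihood estimate takes the values

$$0,\ 0,\ 0.15,\ 0.15,\ 0.4,\ 0.6,\ 0.9,\ 1,\ 1,\ 1.$$

With binomial coefficients included, the maximised log-likelihood is $-6.059$, and the reported estimate of the log marginal likelihood is $-12.861$. Hence $\hat L/\pi(y)\approx900$. Table 1 is calculated from these figures, with no new simulations.

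| Exact sampler | Simulated values per proposal | Proposals per draw |
|---|---|---|
| Accept if $x_i\in\mathcal B_i$ for all $i$ | 100 | $7.6\times10^{13}$ |
| Algorithm 1, $m=n$, $K=R_{n,n}\hat L$ | 100 | 11,300 |
| Algorithm 1, $m=2n$, $K=\frac32\hat L$ | 200 | 1,350 |
| Ideal sampler | none (evaluates $L$) | 900 |

Table 1: Approximate expected cost of one exact posterior draw.

The importance sampler used about 220 proposals per effective sample on these data, so exactness costs roughly six times as many proposals. Across Christensen's three experiments, it computed between 10 and 87 permanents per effective sample. The bound of two in Corollary 3.1 is a prior predictive average and need not hold for these particular data sets.

## 5 Polychotomous and interval censored responses

Now let the latent variables take values in any measurable space. For each $i$, fix a measurable partition into $q\ge2$ cells. The response $y_i\in\{1,\dots,q\}$ identifies the cell $\mathcal B_i$ containing the $i$th latent variable. Interval censoring with two inspection times has $q=3$, and bivariate current status data have $q=4$. The definitions of Section 2.1 and equation (2.1) carry over, and we write $L(P;y)$ and $\hat L(y)$ to show the dependence on the data.

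There are two new difficulties. First, no polynomial time algorithm is known for the permanents, even for intervals (see Dyer et al., 2017; Loots, 2026). Second, there is no constant bound on $W/\hat L$ for $m$ proportional to $n$. If $m=qn$ and the $\mathcal B_i$ are disjoint with $q$ simulated values in each, then $W/\hat L=m^n/(m)_n\ge e^{(n-1)/(2q)}$. We shall avoid computing permanents and show that the loss remains bounded on average.

Take $m=qn$. By (1.1),

$$W(x;y)\le U(x;y):=\prod_{i=1}^n\frac{c_i+1}m\le K(y):=\sup_P\prod_{i=1}^n\Big\{P(\mathcal B_i)+\frac1m\Big\}. \tag{5.1}$$

The number $K(y)$ is computed once, by maximising a concave function over a finite-dimensional simplex. For intervals, there are at most $2n+1$ variables.

**Remark.** The map $y\mapsto W(x;y)$ is the distribution of the responses when the latent values are drawn from $x$ without replacement. Since $\sum_yU(x;y)=(1+1/n)^n$, (5.1) bounds this distribution pointwise by $e$ times a product distribution, whatever the partitions. Han and Niles-Weed (2024) give related comparisons in $\chi^2$ divergence when every draw is observed through the same kernel.

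To accept a proposal we need only a coin whose success probability is proportional to $W$. The following construction is that of Huber (2006), with a convenient choice of constants.

**Lemma 5.1.** *Let $\theta=2+\frac12\log m$ and*

$$Z(x;y)=3\prod_{i=1}^n\frac{c_i+\theta}{m+\theta}.$$

*A coin with success probability $W(x;y)/Z(x;y)$ can be tossed in $O(m^2)$ operations on real numbers.*

*Proof.* Define $b(0)=1$ and $b(c+1)=b(c)e^{1/b(c)}$. For a square $(0,1)$-matrix $M$ with row sums $r_i$, put $\Phi(M)=\prod_i\{b(r_i)/e\}$. Let $I$ be the set of rows with a one in the first column. For $i\in I$, let $M_i$ be $M$ with that column and row $i$ deleted. Then

$$\frac{\Phi(M_i)}{\Phi(M)}=\frac{e^{1-z}}{b(r_i-1)},\qquad z=\sum_{l\in I}\frac1{b(r_l-1)}.$$

These ratios sum to $ze^{1-z}\le1$. Move to $M_i$ with probability $\Phi(M_i)/\Phi(M)$, and declare failure with the remaining probability. Repeat, and declare success on reaching the empty matrix. Each matching is traced out with probability $1/\Phi(M)$, so the success probability is $\operatorname{perm}(M)/\Phi(M)$.

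Let $M$ be the matching matrix with $m-n$ rows of ones appended, so that $\operatorname{perm}(M)=m!\,W(x;y)$. The procedure has at most $m$ steps, each using $O(m)$ operations. Since $1+s\le e^s\le1+s+s^2/2+s^3/4$ on $[0,1]$, induction gives, for $c\le m$,

$$c+1\le b(c)\le c+1+\sum_{k=1}^c\Big(\frac1{2k}+\frac1{4k^2}\Big)\le c+\theta.$$

Also $(m+\theta)^m/(e^mm!)\le e^\theta/\sqrt{2\pi m}<3$. Hence $\Phi(M)\le m!\,Z(x;y)$. Retaining a success with probability $\Phi(M)/\{m!\,Z(x;y)\}$ gives the required coin. □

The bound $Z$ can exceed $U$ by a factor that grows with $n$, so this coin succeeds too rarely. However, (5.1) guarantees that there is room to amplify it. We use the following Bernoulli factory (Huber, 2016, Theorem 1). Given $C>1$, $\epsilon\in(0,1)$ and a coin with unknown success probability $p\le(1-\epsilon)/C$, one can simulate a coin with success probability $Cp$ using at most $9.5\,C/\epsilon$ tosses in expectation.

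**Algorithm 2.**

1. Draw $P\sim\pi(\cdot)$, then $x_1,\dots,x_m\sim P$ independently.
2. With probability $1-U(x;y)/K(y)$, return to step 1.
3. Put $C=Z(x;y)/\{2U(x;y)\}$. If $C>1$, apply the factory with $\epsilon=1/2$ to the coin of Lemma 5.1. If $C\le1$, toss that coin with probability $C$ and otherwise declare failure. Output $P$ on success, and return to step 1 on failure.

**Theorem 5.1.** *Let $m=qn$. For every prior and every $y$ with $\pi(y)>0$, Algorithm 2 outputs an exact posterior draw. If $y$ is drawn from its marginal distribution, then the following hold.*

*(a) The expected number of tosses of the coin in Lemma 5.1 is at most $422\sqrt m$ per draw. These tosses cost $O(m^{5/2})$ operations in expectation.*

*(b) The expected number of proposals is at most $2e\sum_y\hat L(y)$. If $\pi(y)>0$ whenever $\hat L(y)>0$, this is $2e$ times the expected number for the ideal sampler.*

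*Proof.* By (5.1), $CW/Z=W/(2U)\le1/2$. So the factory applies, and step 3 succeeds with probability $W/(2U)$. By (2.1), the acceptance probability given $P$ is $L(P;y)/\{2K(y)\}$. The output is therefore exact, and the expected number of proposals is $2K(y)/\pi(y)$.

Step 3 uses at most $19C$ tosses in expectation, and given $x$ it is reached with probability $U/K(y)$. By Wald's identity, the expected number of tosses per draw is at most $19\,\mathbb E[Z(x;y)]/\pi(y)$. The $q$ possible values of $c_i$ add up to $m$, so

$$\sum_yZ(x;y)=3\Big(\frac{m+q\theta}{m+\theta}\Big)^n\le3e^\theta=3e^2\sqrt m.$$

Averaging over $y$ proves (a), since $57e^2<422$.

For (b), note that

$$\prod_{i=1}^n\Big\{P(\mathcal B_i)+\frac1m\Big\}=\sum_{y'}L(P;y')\prod_{i=1}^n\Big(\mathbb 1_{y_i=y_i'}+\frac1m\Big).$$

Bound $L(P;y')$ by $\hat L(y')$, take the supremum over $P$, and sum over $y$. This gives

$$\sum_yK(y)\le(1+q/m)^n\sum_{y'}\hat L(y')\le e\sum_{y'}\hat L(y').$$

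The average of $2K(y)/\pi(y)$ is at most $2\sum_yK(y)$. Under the stated support condition, the average of $\hat L(y)/\pi(y)$ is exactly $\sum_y\hat L(y)$. □

## 6 Discussion

Our results measure the cost of being unable to evaluate the likelihood. They do not remove the cost of proposing from the prior. The ratio $\hat L/\pi(y)$ can grow quickly with $n$, and then the ideal sampler is slow as well. However, a proposal rejected at step 2 needs only its row sums, which for thresholds and intervals are found by sorting.

We have assumed fixed thresholds. In regression models they depend on unknown parameters. Theorems 3.1 and 3.2 then hold for each parameter value, but the sampler needs a bound on $\hat L$ that is uniform over those values.

Two constants remain undetermined. The best $\kappa$ in Theorem 3.1 lies between $\tau/(2\rho)$ and the value given there, and $\sup_nR_{2n,n}$ lies between $\sqrt2$ and $1.497$. We do not know whether $R_{m,n}$ is always attained with all thresholds equal, as it is when $m=n$ is even.
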